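# Language Learning from Texts: Exact Thresholds for Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kinber and Stephan proved that a learner whose long term memory is bounded in terms of the set of data seen can be made set driven and conservative. We determine how far the hypothesis of this theorem can be weakened. The memory may grow with time, and it needs to be restricted only during pauses of the text. The learner may toss a coin at each step, succeed only with probability $p$, and respect the restriction only with probability $q$.

The number of memory contents that can be permitted during a pause of length $n$ is $\log n-\log\log\log n$, up to an additive constant. Below this threshold, all such learners can be made set driven iff $3p+2q>4$, and conservative iff $3p+q>3$. They can learn every family learnable in the limit iff $2p+q\le 2$. Above the threshold they can do so for all $p$ and $q$.

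## 1 Introduction

In Gold's model [9] a learner reads a text for a language and has to converge to an index of it. Freivalds, Kinber and Smith [7] proposed to charge a learner only for its long term memory, which is what it retains from one input to the next. The main result of Kinber and Stephan [11, Theorem 4.1] says that three kinds of machines learn the same families of r.e. languages:

- machines whose long term memory is bounded by some function of the size of the set of data seen;
- set driven machines;
- conservative machines which store just that set.

Later work strengthened the conclusion. Kötzing and Palenta [13] made set driven learners also cautious and strongly decisive, and Doskoč and Kötzing [5] made them witness-based. Other papers [3, 4, 14] study learners with finitely many memory states. All of these results concern deterministic machines.

The present paper weakens the hypothesis. The proof in [11] needs the learner to be a finite automaton on each finite set of data. Our learners may have infinitely many states on such a set, may fail, and may exceed their memory allowance. For every allowance and all rational values of the two probabilities involved, we decide which conclusions of the theorem survive. In particular, set driven and conservative learnability turn out to have different thresholds. To our knowledge these thresholds are new.

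Several tools come from earlier work. Locking sequences are due to Blum and Blum [2]. The search for the first one with the help of a counter is due to Schäfer [17] and Fulk [8]. Pitt [16] showed that success probability above $2/3$ does not help when memory is unrestricted, and majority votes among locked guesses are familiar from this result and from the aggregation of teams by Jain and Sharma [10]. The deterministic gap below $\log n$ bits rests on the classical repetition argument for small space [18]. Morris [15] used coins to count with about $\log\log n$ bits, and Kötzing [12] studied learners whose counters are merely unbounded.

## 2 The Requirements on the Learner

Languages are r.e. sets of words over $\Sigma=\{0,1,*\}$, numbers are written in binary, and $W_e$ is the language with index $e$. We write $ind(D)$ for an index of the finite set $D$, computed from $D$. A text for $L$ is an infinite sequence of words and pauses $\#$ whose range, that is, whose set of words, is $L$. A sequence is *over* $L$ if its range is contained in $L$. When a family $\mathcal L$ is given, a finite set or sequence is *admissible* if all its words lie in a single member of $\mathcal L$. Logarithms have base 2, and $p,q$ are always rationals in $(0,1]$.

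**Definition 2.1** A probabilistic inductive inference machine (IIM) $M$ consists of an initial *content* of the long term memory and a partial recursive function $\delta$. Given the content $x$, the next item $w$ of the text and a fresh fair coin toss $c$, the value $\delta(x,w,c)$ provides the next content and an output. The output is an index or the symbol "?".

The *guess* $M(\sigma,\rho)$ after reading $\sigma$ with tosses $\rho$ is the last index output so far. It is "?" if there is none, and we put $W_?=\emptyset$. Any change of the guess is a *mindchange*. A run on a text for $L$ *succeeds* if its guess is eventually a fixed index of $L$.

$M$ *infers $\mathcal L$ with probability $p$* if all its computations on admissible sequences halt and it succeeds with probability at least $p$ on every text for every $L\in\mathcal L$. It is *deterministic* if $\delta$ ignores $c$. LIM is the collection of families inferred by deterministic IIMs.

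**Definition 2.2** A deterministic IIM is *set driven* if its output depends only on the range of its input. It is *conservative* [1] if, on admissible input, it never abandons an index whose language contains all words seen. SD and CONV are the corresponding collections of families.

The size of a finite set of words is the sum of their lengths. As in [11], LIM:$g$ and CONV:$g$ require that, when the range read so far has $m$ words and size $n$, the content is a set of at most $m$ words of size at most $g(n)$. The bound $\mathrm{id}(n)=n$ suffices to store the range.

**Definition 2.3** For a run on $\sigma\#^\infty$, let $V_n$ be the number of different contents held after $\sigma,\sigma\#,\dots,\sigma\#^n$. Let $h:\mathbb N\to\mathbb N$ be unbounded. The run is *$h$-frugal* if $V_n\le h(n)$ for infinitely many $n$.

A family $\mathcal L$ is in $\mathrm{PROB}(p,q,h)$ if some IIM infers $\mathcal L$ with probability $p$ and, for every admissible $\sigma$, its run on $\sigma\#^\infty$ is $h$-frugal with probability at least $q$.

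A run with bounded $V_n$ is $h$-frugal for every unbounded $h$. So the LIM:$g$ learners satisfy Definition 2.3 with $p=q=1$.

**Definition 2.4** Let $R_n$ be the length of the longest block of consecutive heads among the first $n$ tosses of a fair coin. An unbounded function $h$ is *slow* if, almost surely, $R_n\ge h(n)$ for all but finitely many $n$.

Three published results are used.

**Fact 2.5** [11, Theorem 4.1] *A family is in* SD *iff it is* CONV:id *learnable.*

**Fact 2.6** [13] *Suppose that a deterministic IIM infers $\mathcal L$ and, for each $L\in\mathcal L$, never guesses a proper superset of $L$ on a text for $L$. Then $\mathcal L\in\mathrm{CONV}$.*

**Fact 2.7** [6] *Let $\ell(n)=\lfloor\log n-\log\log\log n\rfloor$ for large $n$. Almost surely $R_n\ge \ell(n)-2$ for all large $n$, and $R_n\le \ell(n)$ for infinitely many $n$.*

So $\ell-2$ is slow, while $\ell+1$ is not.

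## 3 Technical Summary

The main result is the following classification.

**Theorem 3.1** *Let $h$ be unbounded and let $p,q\in(0,1]$ be rational.*

(a) $\mathrm{PROB}(p,q,h)=\mathrm{SD}=\mathrm{CONV{:}id}$ *iff $h$ is slow and $3p+2q>4$.*

(b) $\mathrm{PROB}(p,q,h)\subseteq\mathrm{CONV}$ *iff $h$ is slow and $3p+q>3$.*

(c) $\mathrm{PROB}(p,q,h)\supseteq\mathrm{LIM}$ *iff $h$ is not slow or $2p+q\le2$.*

**Thresholds for the probabilities:**
For slow $h$ and $p=q$, Theorems 3.1 and 5.2 give four regions.

| Probability | $\mathrm{PROB}(p,p,h)$ |
|---|---|
| $4/5<p\le 1$ | equals SD |
| $3/4<p\le4/5$ | lies strictly between SD and CONV |
| $2/3<p\le3/4$ | is incomparable with CONV |
| $p\le 2/3$ | contains LIM |

**Thresholds for the memory:**
Let $p=q=1$. An allowance of $\ell(n)-2$ contents per pause of length $n$ gives only SD, and three more contents give all of LIM. This is about $\log\log n$ bits. For deterministic machines the threshold lies at $\log n$ bits.

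**Memory of the conservative learner:**
The bound id in (a) cannot be lowered to $n-2\log n$, even for families learnable with constant memory.

## 4 Limited Memory and Set Driven Inference

This section proves the positive half of Theorem 3.1(a). It rests on three lemmas, which are used again in Section 5. Throughout, $M$ infers $\mathcal L$ with probability $p$. The measure of a set of toss sequences is denoted by $\mu$, and a finite string is identified with the set of its extensions.

Let $|\rho|=|\eta|$. The pair $(\eta,\rho)$ is *settled* if the computation on $\eta$ with tosses $\rho$ halts with a content that lies in a finite set $X$ of the following kind: for all $x\in X$ and $c\in\{0,1\}$, the transition $\delta(x,\#,c)$ is defined, leads into $X$ and outputs "?" or $M(\eta,\rho)$.

Being settled is an r.e. property. While further pauses are read, a settled run stays settled and keeps its guess.

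**Lemma 4.1** *Let $h$ be slow and $\eta$ admissible. On $\eta\#^\infty$, almost every $h$-frugal run with finitely many mindchanges becomes settled.*

**Proof:** Consider the graph of all contents that can occur during the pause. Each has two outgoing edges, labelled by the tosses. Call a content *wide* if infinitely many contents are reachable from it. By König's Lemma, each wide $x$ is the start of an infinite path without repeated vertices. Fix such a path $P_x$. All its vertices are wide.

We predict each toss of the pause as follows. At the start, and after each wrong prediction, look at the current content $x$. If $x$ is wide, predict the successive labels of $P_x$ until a prediction is wrong. Otherwise predict 0 until a prediction is wrong. Each prediction depends only on earlier tosses. Hence the indicators of correct predictions are independent fair bits.

Let $R_n$ denote the longest block of correct predictions among the first $n$. Suppose that a run visits only wide contents. Then a maximal block of $k$ correct predictions follows $k$ edges of one path $P_x$ and visits $k+1$ different contents. So $V_n\ge R_n+1$ for all $n$. Since $h$ is slow, almost no such run is $h$-frugal.

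Thus almost every $h$-frugal run reaches a content that is not wide, and from there on it moves in a finite Markov chain. Almost surely it enters a closed strongly connected set $X$ and uses each edge of $X$ infinitely often. If the run has a final guess, each of these edges must output that guess or "?". So the run becomes settled. ∎

Fix a rational $\varepsilon>0$. A *candidate* is a pair $(\sigma,A)$ with $A\subseteq\{0,1\}^{|\sigma|}$ and $\mu(A)>p-\varepsilon$. A sequence $\tau$ *refutes* it if, on input $\sigma\tau$, the runs which start in $A$ and make a mindchange after $\sigma$ have measure greater than $\varepsilon$. The candidate is *stable for $L$* if $\sigma$ is over $L$ and no $\tau$ over $L$ refutes it.

For a candidate with admissible $\sigma$, put $e_\rho=M(\sigma,\rho)$ and

$$err(Y)=\mu\{\rho\in A: W_{e_\rho}\ne Y\},$$

$$Maj(\sigma,A)=\{w:\mu\{\rho\in A:w\in W_{e_\rho}\}>\mu(A)/2\}.$$

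An index of $Maj(\sigma,A)$ can be computed from the candidate. Since $\mu(A)>p-\varepsilon$,

$$err(Y)\le (p-\varepsilon)/2\quad\Longrightarrow\quad Maj(\sigma,A)=Y.\tag{1}$$

**Lemma 4.2** *Let $L\in\mathcal L$.*

(a) *Some candidate is stable for $L$ and has $err(L)=0$.*

(b) *Every candidate which is stable for $L$ has $err(L)\le 1-p+\varepsilon$.*

**Proof of (a):** Fix a text $w_0w_1\dots$ for $L$. Let $B_0,B_1,\dots$ list the events that depend on finitely many tosses, each of them infinitely often. Let $\sigma_0$ be empty and $\sigma_{k+1}=\sigma_k\tau_kw_k$. Here $\tau_k$ is a sequence over $L$ such that the runs in $B_k$ with a mindchange during $\tau_k$ have measure greater than $\varepsilon$. If there is no such sequence, $\tau_k$ is empty. The $\sigma_k$ converge to a text $T$ for $L$.

Let $S$ be the event of success on $T$. Let $S_k$ consist of the runs in $S$ without a mindchange after $\sigma_k$. The sets $S_k$ increase to $S$. Choose an event $B$ depending on finitely many tosses with $\mu(B\triangle S)<\varepsilon/2$. Then choose $k$ such that $B_k=B$, the first $|\sigma_k|$ tosses determine $B$, and $\mu(S-S_k)<\varepsilon/2$.

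The runs in $B$ with a mindchange after $\sigma_k$ on $T$ lie in $B-S_k$, which has measure below $\varepsilon$. So at stage $k$ no sequence of the required kind existed.

Let $A$ contain the strings of length $|\sigma_k|$ which belong to $B$ and give an index of $L$ as guess after $\sigma_k$. Then $\mu(A)\ge\mu(B\cap S_k)>p-\varepsilon$. As $A\subseteq B$, the candidate $(\sigma_k,A)$ is stable for $L$.

**Proof of (b):** Extend $\sigma$ to a text for $L$. On this text, the runs starting in $A$ with a mindchange after $\sigma$ have measure at most $\varepsilon$. Every other run counted in $err(L)$ fails, and the failing runs have measure at most $1-p$. ∎

Fix a recursive list of all candidates. For an admissible set $D$, let $c(D,s)$ be the first of the first $s$ candidates $(\sigma,A)$ such that $\sigma$ is over $D$ and no $\tau$ over $D$ with $|\tau|\le s$ refutes it. One can decide whether $c(D,s)$ exists, and compute it if so.

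For $L\in\mathcal L$ let $c_L$ be the first candidate stable for $L$. Each earlier candidate uses a word outside $L$ or has a refutation over $L$. Hence there are a finite $F\subseteq L$ and a number $s_0$ with

$$c(D,s)=c_L\quad\text{whenever }F\subseteq D\subseteq L\text{ and }s\ge s_0.\tag{2}$$

Neither Lemma 4.2 nor (2) needs a memory restriction. The restriction enters through the following test.

**Lemma 4.3** *Let $h$ be slow and let $M$ witness $\mathcal L\in\mathrm{PROB}(p,q,h)$. There is an algorithm which halts on every candidate $(\sigma,A)$ and admissible set $D\supseteq range(\sigma)$, and either rejects or accepts, with these properties.*

(I) *If it rejects, some $\tau$ over $D$ refutes the candidate.*

(II) *If it accepts, there are a sequence $\eta$ with range $D$ and a set $B\subseteq\{0,1\}^{|\eta|}$ with $\mu(B)>\mu(A)-(1-q)-2\varepsilon$. Each $\rho'\in B$ extends some $\rho\in A$ such that $(\eta,\rho')$ is settled with guess $e_\rho$.*

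(III) *If it accepts and $D\in\mathcal L$, then $err(D)<(1-p)+(1-q)+2\varepsilon$.*

**Proof:** Let $\sigma_D$ list $D$. Search in parallel for a refutation of the form $\sigma_D\#^n$, and for $\eta=\sigma\sigma_D\#^n$ and $B$ as in (II). Both conditions are r.e. Reject or accept according to the search that ends first.

Suppose that there is no such refutation. On $\sigma\sigma_D\#^\infty$, the runs which start in $A$, make no mindchange after $\sigma$ and are $h$-frugal then have measure at least $\mu(A)-\varepsilon-(1-q)$. By Lemma 4.1 almost all of them become settled. So the second search succeeds for large $n$.

For (III), note that $\eta\#^\infty$ is a text for $D$. The runs in $B$ with a wrong guess fail on it, so they have measure at most $1-p$. Therefore $\mu(A)-err(D)\ge\mu(B)-(1-p)$. ∎

**Theorem 4.4** *Let $h$ be slow and $3p+2q>4$. For every family $\mathcal L$, each of the following conditions implies all the others.*

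(a) $\mathcal L\in\mathrm{SD}$.

(b) $\mathcal L\in\mathrm{PROB}(p,q,h)$.

(c) *$\mathcal L$ is inferred by a deterministic IIM with this property: for every admissible $\sigma$ there are $\alpha$ and a nonempty $\beta$, both over $range(\sigma)$, such that $\sigma\alpha$ and $\sigma\alpha\beta$ lead to the same content.*

(d) *$\mathcal L$ is inferred by a deterministic IIM which stores at most $g(m)+f(n)$ bits after each admissible sequence of length $n$ with a range of size $m$. Here $g$ is arbitrary, $f$ is nondecreasing and $\log n-f(n)$ is not bounded from above.*

(e) *$\mathcal L$ is* CONV:id *learnable.*

**Proof:** The equivalence of (a) and (e) is Fact 2.5. A set driven IIM needs to store only the range, so (a) implies (b) and (d). Three implications remain.

**Proof of (b)⇒(a):** Put $\varepsilon=(3p+2q-4)/5$, so that

$$(1-p)+(1-q)+2\varepsilon=(p-\varepsilon)/2.\tag{3}$$

For admissible $D$ define

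$$N(D)=\begin{cases}\text{the index of }Maj(c)&\text{if }c=c(D,|D|)\text{ exists and the test accepts }c\text{ and }D;\\ ind(D)&\text{otherwise.}\end{cases}$$

Let $L\in\mathcal L$ be finite. If $N(L)$ is given by the first case, then $Maj(c)=L$ by (III), (3) and (1). So $N(L)$ is an index of $L$ in both cases.

Let $L\in\mathcal L$ be infinite. By (2), on every text for $L$ the range $D$ eventually always satisfies $c(D,|D|)=c_L$. By (I) the test then accepts. By Lemma 4.2(b), (3) and (1), $Maj(c_L)=L$. So $N$ converges to an index of $L$.

**Proof of (d)⇒(c):** Let $\sigma$ be admissible with a range of size $m$. Choose $n>2|\sigma|$ with $g(m)+f(n)+2\le\log n$. On $\sigma\#^\infty$, fewer than $n/2$ contents are available at the times $|\sigma|,\dots,n$. So one of them occurs twice.

**Proof of (c)⇒(a):** Use the same $N$ with $p=q=1$ and a different test. Given $(\sigma,A)$ and $D$, search for sequences $\alpha,\beta$ that (c) provides for $\sigma\sigma_D$. Reject iff $\sigma_D\alpha\beta$ refutes the candidate. Then (I) holds. If the test accepts, $M$ makes no mindchange after $\sigma$ on the text $\sigma\sigma_D\alpha\beta^\infty$ for $D$. So $err(D)=0$ if $D\in\mathcal L$, and (III) holds. The verification of $N$ used only (I) and (III). ∎

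The machine $N$ never outputs "?". So set driven learners may always be assumed to have this property.

## 5 Limited Memory and Conservativeness

This section shows that conservativeness survives under a weaker assumption, and that a still weaker one keeps some conservatively learnable family out of reach. In the next proof, the test is used to cut a guess off before it overgeneralizes.

**Theorem 5.1** *If $h$ is slow and $3p+q>3$, then $\mathrm{PROB}(p,q,h)\subseteq\mathrm{CONV}$.*

**Proof:** Let $M$ witness $\mathcal L\in\mathrm{PROB}(p,q,h)$ and put $\varepsilon=(3p+q-3)/4$.

Let $Z$ consist of the finite sets $D$ for which there are a sequence $\eta$ with range $D$ and a set $B\subseteq\{0,1\}^{|\eta|}$ such that

- $\mu(B)>1-p$, and
- for each $\rho\in B$, the pair $(\eta,\rho)$ is settled and $W_{M(\eta,\rho)}\not\subseteq D$.

$Z$ is r.e. It contains no member of $\mathcal L$, since all runs in $B$ fail on the text $\eta\#^\infty$.

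Let $(\sigma,A)$ be stable for $L\in\mathcal L$. We claim that

$$Maj(\sigma,A)=L,\quad\text{and every finite }D\text{ with }range(\sigma)\subseteq D\subsetneq L\text{ is in }Z.\tag{4}$$

From $3p\ge2+4\varepsilon$ we get $1-p+\varepsilon\le(p-\varepsilon)/2$. So the first part follows from Lemma 4.2(b) and (1). For the second part, the test accepts the candidate and $D$ by (I). By (II) and Lemma 4.2(b), the runs which are settled at $\eta$ with an index of $L$ have measure greater than

$$(p-\varepsilon)-(1-q)-2\varepsilon-(1-p+\varepsilon)=1-p.$$

They witness $D\in Z$, and (4) is proved.

Now let $c=(\sigma,A)$ be any candidate with admissible $\sigma$. Let $Y_0\subseteq Y_1\subseteq\dots$ be a recursive enumeration of $Maj(c)$ by finite sets. Call $t$ *good* if

- for every $\tau$ over $Y_t$ with $|\tau|\le t$, all computations on $\sigma\tau$ halt and $\tau$ does not refute $c$, and
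- every $D$ with $range(\sigma)\subseteq D\subsetneq Y_t$ is in $Z$.

Being good is r.e. So an index of $H(c)=\bigcup\{Y_t:t\text{ is good}\}$ can be computed from $c$. On input $\eta$, the new learner outputs this index for $c=c(range(\eta),|\eta|)$. It outputs $ind(\emptyset)$ if that candidate does not exist.

On a text for $L\in\mathcal L$, the learner converges by (2) to the index of $H(c_L)$. By (4), every $t$ is good for $c_L$ and $H(c_L)=L$.

By Fact 2.6 it remains to exclude $range(\sigma)\subseteq L\subsetneq H(c)$ for $L\in\mathcal L$. Assume that this holds.

If $L$ is finite, then $L\subsetneq Y_t$ for a good $t$. So $L\in Z$, which is impossible.

If $L$ is infinite, then infinitely many $t$ are good, and every $\tau$ over $L$ is checked at one of them. So $c$ is stable for $L$. Now (4) gives $H(c)\subseteq Maj(c)=L$, a contradiction. ∎

**Theorem 5.2** *There is a family in* CONV *which is not in $\mathrm{PROB}(p,q,h)$ whenever $h$ is slow and $2p+q>2$.*

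**Proof:** We take the family of [11, Theorem 4.2] and extend the argument given there. Let $\psi$ be a $\{0,1\}$-valued partial recursive function without a total recursive extension, and let $U=\{i{*}\psi(i):i\in dom(\psi)\}$. The family $\mathcal L$ consists of $U$ and all finite $D$ such that $D\cup U$ contains both $i{*}0$ and $i{*}1$ for some $i$. Every finite set is admissible. A conservative learner guesses $U$ until the enumeration of $U$ and the data reveal such an $i$, and guesses the range from then on.

Assume $\mathcal L\in\mathrm{PROB}(p,q,h)$ and put $\varepsilon=(2p+q-2)/3$. By Lemma 4.2(a), fix $(\sigma,A)$ stable for $U$ with $err(U)=0$. Given $i$, run the test on this candidate and $D=range(\sigma)\cup\{i{*}0\}$.

If $\psi(i)=0$, then $D\subseteq U$, and the test accepts by (I). If $\psi(i)=1$, then $D\in\mathcal L$ and $D\neq U$. Hence

$$err(D)=\mu(A)>p-\varepsilon=(1-p)+(1-q)+2\varepsilon,$$

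and the test rejects by (III). The test halts for every $i$, so it yields a total recursive extension of $\psi$. This is a contradiction. ∎

## 6 Optimality of the Thresholds

This section supplies the counterexamples. Most of them use *counter machines*. Such a machine is deterministic, stores the range $D$ and a number $t$, and computes its output from $(D,t)$. A decidable property of $D$ says whether the counter *runs*, that is, increases at each step, or is *idle*.

Finitely many counter machines can be *mixed* with rational probabilities. Let $d$ be a common denominator and let $2^k\ge d$. The mixed IIM reads its tosses in blocks of $k$ until a block represents a number below $d$. Meanwhile it stores the range and outputs "?". The number obtained selects a machine, which is started with the current range and $t=0$. None of the arguments below depends on the starting time.

If the selected counter is idle on $range(\sigma)$, then $V_n$ is bounded on $\sigma\#^\infty$. So the run is $h$-frugal for every unbounded $h$.

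**Theorem 6.1** *Let $h$ be unbounded. If $h$ is not slow or $2p+q\le2$, then $\mathrm{LIM}\subseteq\mathrm{PROB}(p,q,h)$.*

**Proof:** Take a deterministic IIM for $\mathcal L$, and form its candidates with success probability 1 and $\varepsilon=1/4$. Let $G(D,t)$ be the index of $Maj(c(D,|D|+t))$, or $ind(\emptyset)$ if this candidate does not exist. By (1), (2) and Lemma 4.2, each $L\in\mathcal L$ has an index $e$, a finite subset $F$ and a number $s_0$ such that

$$G(D,t)=e\quad\text{whenever }F\subseteq D\subseteq L\text{ and }|D|+t\ge s_0.$$

This is essentially the normal form of Schäfer [17] and Fulk [8]. The machine which outputs $G(D,t)$ and always runs its counter infers $\mathcal L$. We call it the *clocked machine* for $\mathcal L$.

Let $2p+q\le2$. Select the clocked machine with probability $1-q$. With probability $q/2$ each, select the machines with idle counter which output $ind(D)$ and $G(D,0)$. The first of these infers the finite members of $\mathcal L$, and the second infers the infinite ones. So the success probability is at least $1-q/2\ge p$, and the counter is idle with probability $q$.

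Let $h$ be not slow. Consider the IIM which stores $D$ and the number $t$ of heads since the last tail. While $D$ is empty it outputs $ind(\emptyset)$. On a new word it outputs $G(D,0)$. On any other item it outputs $ind(D)$ if $G(D,t)\ne G(D,0)$, and "?" otherwise.

On an infinite $L\in\mathcal L$ this IIM converges to $e$. On a finite nonempty $L\in\mathcal L$, its guess after the last new word is $G(L,0)$ and can change only to $ind(L)$. If $G(L,0)$ is wrong, the change happens almost surely, because $t$ is almost surely unbounded. So the IIM succeeds with probability 1.

On $\sigma\#^\infty$, let $R_n$ refer to the tosses of the pause. Almost surely a tail occurs, and the later blocks of heads eventually exceed all values that $t$ took before it. Hence $V_n=R_n+1$ for all large $n$.

Since $h$ is not slow, the event "$R_n<h(n)$ infinitely often" has positive probability. Almost surely, altering finitely many tosses alters only finitely many $R_n$. So by the zero-one law this event has probability 1. Thus $\mathcal L\in\mathrm{PROB}(1,1,h)$. ∎

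This proof also explains the form of the hypotheses.

- The clocked machine needs $\log n+O(1)$ bits besides the range. So the condition on $f$ in Theorem 4.4(d) is optimal.
- In the last machine, $t$ has expectation below 1 at all times. So a bound on the expected memory at each step would not suffice.
- With unboundedly many tosses per item, $t$ could be drawn afresh at each step and only $D$ would be stored. So some limit on the tosses is necessary.

For the next two theorems let $I_{i,k}=\{i{*}0,i{*}1,\dots,i{*}k\}$ and $I_i=\bigcup_kI_{i,k}$. For a finite nonempty $D\subseteq I_i$, let $top(D)$ be the largest $k$ with $i{*}k\in D$. All machines read $i$ off $D$. While $D$ is empty, they output "?" and keep the counter idle.

**Theorem 6.2** *There is a family in $\mathrm{LIM}-\mathrm{SD}$ which is in $\mathrm{PROB}(p,q,h)$ whenever $h$ is unbounded and $3p+2q\le4$.*

**Proof:** Let $N_0,N_1,\dots$ list the partial recursive functions from finite sets to indices. Compute $N_i(I_{i,0}),N_i(I_{i,1}),\dots$ in turn, and let $k_i$ be the first $k$ found with $N_i(I_{i,k})=N_i(I_{i,k+1})$. For each $i$, the family $\mathcal L$ contains

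- the set $J_i=I_i\cup\{i{*}{*}\}$;
- the sets $I_{i,k_i}$ and $I_{i,k_i+1}$, if $k_i$ is defined;
- the set $I_i$, if all $N_i(I_{i,k})$ are defined but $k_i$ is not.

Suppose that $N_i$ infers $\mathcal L$. Because of $J_i$, it is defined on all $I_{i,k}$. If $k_i$ is defined, $N_i$ gives the same index to two different members. Otherwise it does not converge on the ascending text for $I_i$. So $\mathcal L\notin\mathrm{SD}$.

For $r\in\{0,1\}$, compute an index $a_{i,r}$ of the union of those $I_{i,k}$ for which $k\equiv r\pmod 2$ and

$$N_i(I_{i,j})\!\downarrow\ \ne N_i(I_{i,j+1})\!\downarrow\quad\text{for all }j\le k-2.$$

If $I_i\in\mathcal L$, both are indices of $I_i$. If $k_i$ is defined, $a_{i,r}$ is an index of $I_{i,k}$ for the number $k\in\{k_i,k_i+1\}$ of parity $r$.

We use five counter machines. Once $i{*}{*}$ has appeared, each of them outputs a fixed index of $J_i$ and keeps its counter idle. Before that they act as follows.

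- $S_0$, $S_1$ and $S_2$ output $a_{i,0}$, $a_{i,1}$ and $ind(D)$, respectively. Their counters are idle.
- $C_r$, for $r\in\{0,1\}$, outputs $a_{i,r}$ with idle counter if $top(D)$ has parity $r$. Otherwise its counter runs. It then outputs $ind(D)$ if the computation of $k_i$ halts within $t$ steps, and $a_{i,r}$ if not.

Each member of $\mathcal L$ is inferred by at least two of $S_0,S_1,S_2$.

Each $C_r$ infers all of $\mathcal L$. Indeed, it converges to $a_{i,r}$ on a member $I_i$ and on the finite member of parity $r$. On the other finite member $D$ it converges to $ind(D)$. In particular $\mathcal L\in\mathrm{LIM}$. On every admissible range, at least one of $C_0,C_1$ has an idle counter.

Put $\lambda=\max\{0,2q-1\}$. Select each $S_j$ with probability $\lambda/3$ and each $C_r$ with probability $(1-\lambda)/2$. On each admissible range the counter is idle with probability at least $(1+\lambda)/2\ge q$. The success probability is at least $1-\lambda/3=\min\{1,(4-2q)/3\}\ge p$. ∎

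**Theorem 6.3** *There is a family in $\mathrm{LIM}-\mathrm{CONV}$ which is in $\mathrm{PROB}(p,q,h)$ whenever $h$ is unbounded and $3p+q\le3$.*

**Proof:** Let $M_0,M_1,\dots$ list the deterministic IIMs. Fix $i$, and let $e_n$ be the guess of $M_i$ after $i{*}0,\dots,i{*}n$, if defined. The following construction marks some numbers. Initially 0 is marked. At stage $s\ge1$, let $k$ be the largest mark so far.

- If within $s$ steps $e_k$ is computed and $I_{i,k+1}\subseteq W_{e_k}$ is verified, the construction stops for good.
- Otherwise, $s$ is marked if for some $n$ with $k<n\le s$ the guesses $e_k$ and $e_n$ are computed within $s$ steps and differ.

The set of marks is decidable, uniformly in $i$. The family $\mathcal L$ contains every $I_i$. If the construction for $i$ stops with largest mark $k$, it also contains $I_{i,k}$.

$\mathcal L$ is in LIM: guess $I_i$, unless the construction has been seen to stop and the range equals the added set.

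Suppose that $M_i$ infers $\mathcal L$. Then the $e_n$ converge to an index of $I_i$. No mark follows one that lies beyond the point of convergence, so there is a largest mark $k$. If the construction never stopped, we would have $e_n=e_k$ for all $n>k$. Then $W_{e_k}=I_i$, and the construction would stop after all.

So it stops, $I_{i,k}\in\mathcal L$, and $e_k$ is an index of a proper superset of $I_{i,k}$. On the text $i{*}0,\dots,i{*}k,\#,\#,\dots$ the machine $M_i$ must abandon $e_k$, although $W_{e_k}$ contains all data. Hence $\mathcal L\notin\mathrm{CONV}$.

Consider three machines with idle counter.

- The first outputs a fixed index of $I_i$.
- The second outputs a fixed index of $\bigcup\{I_{i,k}:k\text{ is marked}\}$.
- The third outputs $ind(D)$ if $top(D)$ is marked, and the fixed index of $I_i$ otherwise.

A finite member is inferred by the second and the third. The set $I_i$ is inferred by the first and the second if there are infinitely many marks, and by the first and the third if not.

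Select each of the three with probability $q/3$, and the clocked machine for $\mathcal L$ with probability $1-q$. The counter is idle with probability $q$. The success probability is at least $1-q/3\ge p$. ∎

**Proof of Theorem 3.1:** Let $h$ be slow. Then (a) follows from Theorems 4.4 and 6.2, (b) from Theorems 5.1 and 6.3, and (c) from Theorems 5.2 and 6.1.

If $h$ is not slow, then $\mathrm{PROB}(p,q,h)$ contains LIM by Theorem 6.1. By Theorems 6.2 and 6.3 it is therefore contained neither in SD nor in CONV. ∎

Finally we turn to the bound id. Case and Kötzing [4] gave a family learnable with three memory states on which every learner with a constant number of states must sometimes abandon a correct guess. For conservative learners the memory needed can be almost the size of the whole range.

**Theorem 6.4** *Some family learnable with constant memory is not* CONV:$g$ *learnable for any $g$ such that $g(n)\le n-2\log n$ for infinitely many $n$.*

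**Proof:** For each $i$ we use three kinds of words and a marker. The $b$-words are $i{*}0z$ and the $u$-words are $i{*}1z$, where $z\in\Sigma^*$. The $v$-words are $v_0=i{*}{*}0$ and $v_1=i{*}{*}1$, and the marker is $i{*}{*}{*}$. The family contains the set $J_i$ of all these words.

Search for four different $b$-words $b_{xy}$, $x,y\in\{0,1\}$, and two different $u$-words $u_0,u_1$ such that

- $M_i$ has the same content after each of the four one-word sequences $b_{xy}$, and
- $u_0$ and $u_1$ lead from this content to a common content.

If the search succeeds, add the four sets $L_{xy}=\{b_{xy},u_x,v_y\}$ and the set $E=\{b_{00},v_0\}$.

The learner with constant memory stores which kinds it has seen, the subscript $y$ of the first $v$-word, and whether the marker has occurred. On the marker it guesses $J_i$ and is silent afterwards. Otherwise it outputs an index only when a kind occurs for the first time, and only in these cases:

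- on a $v$-word, it guesses $E$ if no $u$-word has been seen;
- on a $b$-word $b$, it guesses $E$ if a $v$-word but no $u$-word has been seen, and otherwise the set $L_{xy}$ with $b_{xy}=b$;
- on a $u$-word $u$, if $v_y$ has been seen, it guesses the set $L_{xy}$ with $u_x=u$.

Each index is computed from the current word and $y$, as a program that waits for the outcome of the search. On $E$ the second new word gives a correct guess. On $L_{xy}$ the last new word gives a correct guess, unless it is $v_y$. In that case the only guess is the correct one made on $b_{xy}$.

Now let $M_i$ infer the family with memory bound $g$. It is defined on all sequences over $J_i$. After at most two words of total length $n$, it has $O(n3^{g(n)})$ possible contents. Along the given infinite set of lengths this is $o(3^n)$. So four $b$-words of equal length lead to the same content. Fix one of them and take a much larger total length. Then two $u$-words collide as well, and the search succeeds.

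Consider the four texts $b_{xy}u_xv_y\#^\infty$. The outputs from $v_y$ on do not depend on $x$. As $L_{0y}\ne L_{1y}$, they must all be "?". The output on $u_x$ does not depend on $y$. As $L_{x0}\neq L_{x1}$, it is "?" too.

So $M_i$ guesses $L_{00}$ after reading only $b_{00}$. On a text for $E\subsetneq L_{00}$ that starts with $b_{00}$, it must abandon this guess. Thus $M_i$ is not conservative. ∎

## 7 Conclusion

The equivalence of limited memory, set driven inference and conservative inference with memory id does not require the learner to be finite-state on finite data. A deterministic learner only has to be able to return to some memory content while reading old data. For a learner that tosses one coin per item, the permissible number of contents in a pause is governed exactly by the longest block of heads.

When success and memory use are guaranteed only with probabilities $p$ and $q$, the two conclusions of the theorem separate. Set driven learnability follows exactly when $3p+2q>4$, and conservative learnability exactly when $3p+q>3$. We have not determined all inclusions among the collections $\mathrm{PROB}(p,q,h)$ with $3p+2q\le4$.
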